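# The exact minimax rate for unconditional extreme quantiles when the tail index depends on a random covariate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional tail index is often estimated in order to assess the risk of a whole portfolio or region, that is, an extreme quantile of the unconditional distribution. We determine, up to constants, the minimax relative error for this quantile. The covariate has a regular density on $[0,1]^d$, the conditional tail index is Hölder continuous of order $\beta\le1$, and the conditional tails are uniformly of Pareto type, with a regular scale and second-order exponent $r$. The result holds for exceedance probabilities $p\le n^{-\tau}$, where $\tau>1/(2r+1)$, until $\log(1/p)$ comes within a power of $\log n$ of the point where consistent estimation is impossible. Put $s=r/(2r+1)$ and $\nu=sd/\beta$. For $p=n^{-\tau}$, the rate is $n^{-s}(\log n)^{\nu+\max(1,\lceil\nu\rceil-1)}$. When $\log(1/p)$ is a power of $n$ and $\nu>2$, the exponent of the rate passes through $2\lceil\nu\rceil-4$ regimes, two for each integer order $2\le j<\nu$ of heterogeneity of the tail index. The optimal estimator uses the values of $\beta$ and $r$. The lower bound rests on tails that solve a delay differential equation.

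**AMS Subject Classifications:** 62G32, 62G05, 62G20, 62C20.

**Keywords:** Heavy-tailed distribution, conditional tail index, random covariate, extreme quantile, minimax rate.

## 1 Introduction

An insurer is threatened by a large claim whichever policy it comes from, and an offshore structure must resist waves from every direction. In both cases the quantity of interest is the level $Q(p)$ that a variable $Y$ exceeds with a very small probability $p$. For a heavy-tailed sample, $Q(p)$ is usually estimated by extrapolating with an estimate of the tail index, as in Weissman [19]. Under a second-order condition with exponent $r$, the best rate for this index is $n^{-s}$, where $s=r/(2r+1)$; see Hall and Welsh [10] and Drees [5]. Extrapolation multiplies the error by a factor of order $\ell=\log(1/p)$. Lower bounds for extreme quantiles are given in Novak [14].

The tail index often depends on a covariate $X$, such as the sum insured or the location. This situation has been treated parametrically by Wang and Tsai [18], and by smoothing in Daouia et al. [4], among many others. Our starting point is the paper of Gardes and Stupfler [8], who integrate a local log-quantile estimator. For a $\beta$-Hölder model in dimension $d$, their estimator of the conditional tail index has an error of order
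$$\delta_n=n^{-1/(2+1/r+d/\beta)},$$
and they close by asking about extreme quantiles. Extrapolating a local estimate turns this error into $\zeta=\ell\delta_n$.

The unconditional quantile $Q(p)$ falls between these two theories. A continuous mixture of Pareto tails generally satisfies no second-order condition with $r>0$, because the covariates of large observations concentrate only slowly where the tail is heaviest; see Bladt and Øhlenschlæger [3] and Yang [20]. Einmahl et al. [6] treat heterogeneous data with a common index, Einmahl and He [7] place their tail conditions on the average distribution, and de Haan and Zhou [9] estimate an index that varies with time, along with its integral. Mackay and Jonathan [13] study by simulation whether covariate models improve unconditional return levels. None of these works determines how well $Q(p)$ can be estimated.

We answer this question up to constants, in the Hölder model of Section 2. With $\nu=sd/\beta$, the minimax relative error is of order
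$$R_n=\max_{j\ge1}\ \min\left\{\zeta^{1+\nu}\ell^{\,j-1},\ \zeta^{\kappa_j}\right\},\qquad \kappa_j=\frac{j^2(1+\nu)}{j+(j-1)\nu}.\tag{1}$$
This holds when $p\le n^{-\tau}$ with $\tau>1/(2r+1)$, and $\zeta$ is below a negative power of $\log n$. No estimator is uniformly consistent if $\zeta$ stays away from zero. Without the covariates, uniform consistency is already lost at $\ell=(\log n)^4$.

The $j$th term of (1) is the cost of not knowing the $j$th moment of the small-scale fluctuations of the tail index. For a fixed smooth integral functional of a density, the known rates are governed by the linear and quadratic terms, which gives the single elbow at $\beta=d/4$ of Bickel and Ritov [1] and Birgé and Massart [2]. Extrapolation changes this picture: every order $2\le j<\nu$ determines the minimax rate on some range of levels.

Several of our tools come from functional estimation. Correcting a pilot estimator by truncated multiscale products goes back to Kerkyacharian and Picard [11] and Robins et al. [16]. Priors with matching moments are used as in Lepski et al. [12], and mixtures are compared cell by cell as in [2] and Robins et al. [17]. Two further ingredients are needed for exact rates in the tail. In the estimator, each spatial scale has its own threshold. In the lower bound, a delay equation hides the $j$th power of a perturbation until $j$ times a basic log-threshold.

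Section 2 presents the model and the estimator. The results are stated and discussed in Section 3, and Section 4 lists what remains open. The Appendix contains all proofs.

## 2 Framework

We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)\in[0,1]^d\times\mathbb R_+$. The cube carries the supremum norm. Fix $\beta\in(0,1]$, $r>0$, $B\ge2$ and $0<\gamma_-<\gamma_+$. Let $\mathcal P$ be the class of distributions that satisfy the following two conditions.

**(M1)** There are functions $\gamma$ and $c$, with values in $[\gamma_-,\gamma_+]$ and $[1/B,B]$, such that for all $x$ and all $y\ge1$,
$$\left|\frac{\mathbb P(Y>y\mid X=x)}{c(x)y^{-1/\gamma(x)}}-1\right|\le By^{-r/\gamma(x)}.$$

**(M2)** $X$ has a density $f$ with values in $[1/B,B]$ and, whenever $\|x-x'\|=h>0$,
$$|\gamma(x)-\gamma(x')|\le Bh^\beta,\qquad |c(x)-c(x')|+|f(x)-f(x')|\le Bh^\beta\log(e/h).$$

The target and its minimax risk are
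$$Q(p)=\inf\{y:\mathbb P(Y>y)\le p\},\qquad \mathcal R_n(p)=\inf_{\widehat Q}\sup_{\mathcal P}\mathbb E\min\left\{1,\left|\log\frac{\widehat Q}{Q(p)}\right|\right\}.$$
We keep the notation $s,\nu,\ell,\zeta,\kappa_j,R_n$ of the Introduction and add
$$a=1/\gamma,\qquad g=fc,\qquad D=d/\beta,\qquad A=2+1/r+D,\qquad L=\log n.$$
Thus $\delta_n=n^{-1/A}$ and $sA=1+\nu$. Assume that $\zeta<1\le\ell$, and define $\varepsilon$ and $\eta_j$ by $\varepsilon\ell=\zeta^{1+\nu}$ and $(\ell\eta_j)^j=\zeta^{\kappa_j}$. Equivalently,
$$\varepsilon=(n\ell^{-D})^{-s},\qquad \eta_j=\delta_n\zeta^{\nu/(j+(j-1)\nu)},\qquad (\ell\eta_j)^D(\delta_n/\eta_j)^{jA}=1.\tag{2}$$

The sequence $(\kappa_j)$ is strictly increasing for $j\ge2$. Also $\kappa_1=1+\nu$, and $\kappa_j<1+\nu$ exactly when $1<j<\nu$. The maximum in (1) is therefore attained at some $j\le\max(1,\nu)$. Let $J$ be the least positive integer with $\zeta^{\kappa_{J+1}}\le\varepsilon\ell^{J+1}$. Then $J\le\max(1,\nu)$, and the terms of order $J$ and $J+1$ in (1) give
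$$\varepsilon\ell^J+\zeta^{\kappa_{J+1}}\le2R_n.\tag{3}$$

We shall estimate the function $\theta(t)=\int g(x)e^{-a(x)t}dx$, which approximates $\mathbb P(\log Y>t)$, and then invert the estimate. Put $K=\lceil A\rceil$. Form $K+2$ disjoint subsamples of size $\lfloor n/(K+2)\rfloor$, with empirical means $\mathbb P_{-1},\mathbb P_0,\dots,\mathbb P_K$. Let $h_0$ be the largest power of $1/2$ with $h_0^\beta\le\delta_n$, and set $h_k=2^{-k}h_0$ and $\omega_k=h_k^\beta$. Let $k_n$ be the first $k$ with $\omega_k\le1/n$. The dyadic cube of side $h_k$ containing $x$ is denoted by $I_k(x)$.

**Step 1: a pilot estimator.** Let $\widehat G(t|x)=h_0^{-d}\,\mathbb P_{-1}\mathbb I\{X\in I_0(x),\log Y>t\}$, and let $\widehat t_x$ be the first nonnegative integer at which $\widehat G(\cdot|x)\le\delta_n^{1/r}$. Define
$$\widehat a(x)=\log\frac{\widehat G(\widehat t_x|x)}{\widehat G(\widehat t_x+1|x)},\qquad \widehat g(x)=\widehat G(\widehat t_x|x)e^{\widehat a(x)\widehat t_x},\qquad W_t(x)=\widehat g(x)e^{-\widehat a(x)t}.$$
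If $\widehat a$ and $\widehat g$ are not everywhere positive and finite, we return $\widehat Q=1$. Otherwise, let $\widetilde t$ solve $\int W_{\widetilde t}=p$. The error of the pilot is measured by $z(x)=e^{1-a(x)/\widehat a(x)}-1$.

**Step 2: single exceedances.** The function $v\mapsto e^v\,\mathbb P(\widehat a(X)\log Y>v\mid X=x)$ is close to $c(x)(1+z(x))^v$. We extrapolate it by Newton's series, using
$$N_i(v)=\sum_{l=0}^i(-1)^{i-l}\binom il e^{v+l}\,\mathbb I\{\widehat a(X)\log Y>v+l\},\qquad \Psi_{i,k}(v,v')=\sum_{l=0}^k\binom{v'-v}{l}N_{i+l}(v).$$
With $u=r^{-1}\log(1/\varepsilon)$, put
$$\widehat\theta_0(t)=\mathbb P_0\left[e^{-\widehat a(X)t}\,\Psi_{0,J}(u,\widehat a(X)t)\right].$$

**Step 3: groups of neighbouring exceedances.** The part of the series omitted in Step 2 is estimated separately. Let $w=r^{-1}\log(1/\eta_{J+1})$, and introduce the unknown functions
$$m_0=(g/\widehat g)(1+z)^w-1,\qquad m_1=(1+m_0)z.$$
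The omitted part is $\int W_t(x)\Gamma_{t,x}(m_0(x),m_1(x))dx$, where $\Gamma_{t,x}$ is the known function
$$\Gamma_{t,x}(m_0,m_1)=(1+m_0)(1+z)^{u-w}\left\{(1+z)^{\widehat a(x)t-u}-\sum_{l=0}^J\binom{\widehat a(x)t-u}{l}z^l\right\},\qquad z=\frac{m_1}{1+m_0}.$$
Let $\Gamma_t^{j_0,j_1}(x)$ be the coefficient of $m_0^{j_0}m_1^{j_1}$ in its Taylor series at the origin. It vanishes unless $j_1>J$.

For $i\in\{0,1\}$ and $1\le q\le K$, we estimate $m_i$ at the scale $h_k$ and the threshold $v_k=r^{-1}\log(1/\omega_k)$ by
$$\widehat m^{(q)}_{i,k}(x)=\frac{\mathbb P_q\left[\mathbb I\{X\in I_k(x)\}\Psi_{i,K}(v_k,w)\right]}{h_k^d\,\widehat g(x)}-\mathbb I\{i=0\}.$$
The increments are $\widehat b^{(q)}_{i,k}=\widehat m^{(q)}_{i,k}-\widehat m^{(q)}_{i,k-1}$, with $\widehat m^{(q)}_{i,-1}=0$.

Let $j=j_0+j_1\le K$, and let $(i_1,\dots,i_j)$ consist of $j_0$ zeros followed by $j_1$ ones. For $\mathbf k\in\{0,\dots,k_n\}^j$ and a weight function $\varphi$, set
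$$\mathcal V_{\mathbf k}=\left(\ell\min_q\omega_{k_q}\right)^D\prod_{q=1}^j\left(\frac{\delta_n}{\omega_{k_q}}\right)^A,\qquad \widehat U_{j_0,j_1}(\varphi)=\sum_{\mathbf k:\,\mathcal V_{\mathbf k}\le1}\int\varphi\prod_{q=1}^j\widehat b^{(q)}_{i_q,k_q}.$$
The number $\mathcal V_{\mathbf k}$ acts as a noise-to-signal ratio. The final estimators are
$$\widehat\theta(t)=\widehat\theta_0(t)+\sum_{j_1>J,\ j_0+j_1\le K}\widehat U_{j_0,j_1}\left(W_t\Gamma_t^{j_0,j_1}\right)$$
and
$$\log\widehat Q=\widetilde t-1+\int_{\widetilde t-1}^{\widetilde t+1}\mathbb I\{\widehat\theta(t)>p\}\,dt.\tag{4}$$

## 3 Asymptotic properties

### 3.1 Main results

**Theorem 1.** *Let $\tau>1/(2r+1)$. There are positive constants $C_0,C,n_0$, depending only on $d,\beta,r,B,\gamma_\pm$ and $\tau$, such that if $n\ge n_0$ and*
$$\tau\log n\le\log(1/p)\le\delta_n^{-1}(\log n)^{-C_0},\tag{5}$$
*then*
$$C^{-1}R_n\le\mathcal R_n(p)\le CR_n.$$
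*The upper bound is attained by the estimator (4).*

We spell out the rate in two cases. The first includes the customary level $p=1/n$.

**Corollary 1.** *If $p=n^{-\tau}$ with $\tau>1/(2r+1)$, then*
$$\mathcal R_n(p)\asymp n^{-s}(\log n)^{\nu+\max(1,\lceil\nu\rceil-1)}.$$

The power of the logarithm jumps by one at each of the smoothness values $\beta=sd/j$, $j=2,3,\dots$ At more extreme levels, these jumps become differences of polynomial order.

**Corollary 2.** *If $\log(1/p)=n^\lambda$ with $0<\lambda<1/A$, then $\mathcal R_n(p)\asymp n^{-\varrho(\lambda)}$, where*
$$\varrho(\lambda)=\min_{j\ge1}\max\{s-(\nu+j)\lambda,\ \kappa_j(1/A-\lambda)\}.$$
*If $\nu\le2$, then $\varrho(\lambda)=s-(1+\nu)\lambda$. If $\nu>2$, then $\varrho$ has exactly $2\lceil\nu\rceil-4$ linear pieces, two for each integer $j$ with $2\le j<\nu$.*

The next result shows that the upper limit in (5) is correct up to its logarithmic factor, and that the covariates are needed to approach it.

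**Theorem 2.** *Let $p=p_n\to0$.*

*i) If $\liminf\delta_n\log(1/p)>0$, then $\liminf\mathcal R_n(p)>0$.*

*ii) If $\log(1/p)\ge(\log n)^4$, then the minimax risk over estimators based only on $Y_1,\dots,Y_n$ has a positive lower limit.*

### 3.2 Discussion of the hypotheses and of the rate

Our conditions are uniform counterparts of those in [8, Section 3.2], with $r=-\rho$. There, the conditional log-quantile at level $1/t$ has the form
$$b(x)+\int_1^t\{\gamma(x)+\Delta(v|x)\}\frac{dv}{v}.$$
Suppose that $\Delta(v|x)=O(v^{-r})$ and that $b$, $\gamma$ and $\Delta(v|\cdot)$ are $\beta$-Hölder, all uniformly. Then (M1) and the condition on $c$ in (M2) hold for some $B$, because $\int_1^\infty\min(h^\beta,v^{-r})\,dv/v=O(h^\beta\log(e/h))$. This is the reason for the logarithm in (M2). We require no regularity in $x$ of the remainder in (M1). The Fréchet, Student and Burr examples of [8] are all covered.

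The rate can be read as follows. The quantile is driven by the region where $\gamma$ is within $1/\ell$ of its maximum. This region may contain only about $n\ell^{-D}$ observations, and $\varepsilon$ is the Hall–Welsh rate for that sample size. The $j$th moment of the pilot error enters $\theta(t)$ with a factor $\ell^j$. It can be estimated to accuracy $\varepsilon$ from single exceedances, or to accuracy $\eta_j^j$ from groups of $j$ neighbouring exceedances. Theorem 1 says that it is optimal to use the better method at each order. In particular $R_n\le\zeta^{\min(1+\nu,\kappa_2)}$, which is negligible compared with the local error $\zeta$.

As an illustration, take $r=\beta=1$. For a geographical covariate ($d=2$) and $p=1/n$, the minimax rate is $n^{-1/3}(\log n)^{5/3}$, while $\zeta=n^{-1/5}\log n$. For $d=12$, Corollary 2 gives four regimes:

| $\lambda$ | $(0,\frac1{48}]$ | $[\frac1{48},\frac2{63}]$ | $[\frac2{63},\frac1{24}]$ | $[\frac1{24},\frac1{15})$ |
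|---|---|---|---|---|
| $\varrho(\lambda)$ | $\frac13-7\lambda$ | $\frac3{11}-\frac{45}{11}\lambda$ | $\frac13-6\lambda$ | $\frac29-\frac{10}3\lambda$ |
| dominant order | 3 | 3 | 2 | 2 |
| estimated from | single points | triples | single points | pairs |

## 4 Concluding remarks

Under (M1) and (M2), we have obtained the minimax rate for $Q(p)$ throughout the range (5). Three questions remain open. The estimator uses $\beta$ and $r$, and we do not know the cost of adapting to them. The exact rate is not determined when $\zeta$ tends to zero more slowly than $(\log n)^{-C_0}$. Smoother indices, with $\beta>1$, are not treated. Finally, the estimator is designed to attain the rate, and we make no claim about its behaviour in small samples.

## Appendix

Throughout, $n$ is large enough. Unless a sequence $(p_n)$ has been fixed, implicit constants depend only on $d,\beta,r,B,\gamma_\pm$ and $\tau$.

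### A.1 Auxiliary results and their proofs

The first lemma controls the pilot estimator.

**Lemma 1.** *Uniformly over $\mathcal P$, with probability at least $1-1/n$,*
$$\|\widehat a-a\|_\infty\lesssim\delta_nL,\qquad \|\widehat g/g-1\|_\infty\lesssim\delta_nL^2.$$

**Proof of Lemma 1.** Let $x$ be the centre of a cube of side $h_0$, and define $t_x\lesssim L$ by $e^{-a(x)t_x}=\delta_n^{1/r}$. Choose a constant $C_1$ such that $g(x)e^{-a(x)t}$ is at least $2\delta_n^{1/r}$ for $t\le t_x-C_1$, and at most $\delta_n^{1/r}/2$ for $t\ge t_x+C_1$. For the integers $t$ with $|t-t_x|\le C_1+2$, conditions (M1) and (M2) give
$$\mathbb E\widehat G(t|x)=g(x)e^{-a(x)t}\{1+O(\delta_nL)\}.$$
The underlying binomial count has mean of order $nh_0^d\delta_n^{1/r}\asymp\delta_n^{-2}$. By Chernoff's inequality, its relative deviation exceeds $\delta_nL$ with probability at most $2e^{-L^2/C}$.

There are $O(n)$ such pairs $(x,t)$. With probability at least $1-1/n$, the expansion therefore holds for $\widehat G$ itself at all of them. By monotonicity, $\widehat t_x$ and $\widehat t_x+1$ are then among these integers. This gives the bounds at the centres, and (M2) extends them to all points. ∎

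In Lemmas 2–4 we condition on the pilot subsample and assume that the event of Lemma 1 occurs. We also assume (5), with $C_0$ large enough. Then
$$|z|\lesssim\delta_nL,\qquad |m_0|+|m_1|\lesssim\delta_nL^2,\qquad 0\le u,w,v_k\lesssim L.\tag{6}$$

**Lemma 2.** *For $i\in\{0,1\}$, $k\le K$, $0\le v\lesssim L$ and $v'\in\mathbb R$,*
$$\frac{f}{\widehat g}\,\mathbb E[\Psi_{i,k}(v,v')\mid X=x]=\frac g{\widehat g}(1+z)^vz^i\sum_{l=0}^k\binom{v'-v}{l}z^l+O\left((1+|v'-v|)^ke^{-rv}\right),$$
*where all functions are evaluated at $x$. Moreover, $\mathbb E[\Psi_{i,k}^2(v,v')\mid X=x]\lesssim(1+|v'-v|)^{2k}e^v$.*

**Proof of Lemma 2.** Since $v|1-a/\widehat a|=o(1)$, condition (M1) yields
$$e^v\,\mathbb P(\widehat a(X)\log Y>v\mid X=x)=c(1+z)^v+O(e^{-rv}).$$
Taking finite differences, we find that for $l\le K+1$ the conditional mean of $N_l(v)$ is $c(1+z)^vz^l+O(e^{-rv})$. Its conditional second moment is $O(e^v)$. Both claims follow from $|\binom yl|\le(1+|y|)^l$. ∎

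The next lemma is the main step of the upper bound. Its leading case must be free of logarithmic factors.

**Lemma 3.** *Let $j_1>J$, $j=j_0+j_1\le K$, $\|\varphi\|_1\le1$ and $\|\varphi\|_2^2\le\ell^D$. As an estimator of $\int\varphi m_0^{j_0}m_1^{j_1}$, the statistic $\widehat U_{j_0,j_1}(\varphi)$ has root mean squared error*
$$O\left(L_j\,\eta_j^j+n^{-1}L^K(\delta_nL^2)^{j-1}\right),$$
*where $L_{J+1}=1$ and $L_j=L^{K^2}$ for $j>J+1$.*

**Proof of Lemma 3.** For $y\in\mathbb R^j$, put $\Sigma=\sum_qy_q$ and
$$\Phi(y)=\max\left\{-\Sigma,\ \frac{\Sigma}{2r}+\frac D2\left(\Sigma-\min_qy_q\right)\right\}.$$
This function is continuous and positively homogeneous. It is positive if $\Sigma<0$. It is positive if $\Sigma>0$, since $\min_q y_q\le\Sigma/j$. It is also positive if $\Sigma=0$ and $y\ne0$, since then $\min_qy_q<0$. Hence there is $\vartheta>0$ such that $\Phi(y)\ge2\vartheta\|y\|_1$, for every $j\le K$. Define
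$$\Lambda_{0,k}=L^K,\qquad \Lambda_{1,k}=\min\left\{L^K,\ e^{\vartheta|\log(\omega_k/\eta_{J+1})|}\right\}.$$
Since $r(w-v_k)=\log(\omega_k/\eta_{J+1})$, we have $(1+|w-v_k|)^K\lesssim\Lambda_{i,k}$. Also $\Lambda_{i,k-1}\asymp\Lambda_{i,k}$.

*One factor.* We omit the superscript $(q)$. On $I_k(x)$, the functions $\widehat a$ and $\widehat g$ are constant. By (M2) and (6), the oscillations of $z$, $m_0$ and $m_1$ on this cube are $O(\omega_k)$, $O(L\omega_k)$ and $O(\omega_k)$ respectively. Truncating the series of $(1+z)^{w-v_k}$ at order $K$ costs $O((\delta_nL^2)^{K+1})=O(1/n)$, which is $O(\omega_k)$. Lemma 2 therefore gives
$$|\mathbb E\widehat m_{i,k}-m_i|\lesssim\Lambda_{i,k}\omega_k.\tag{7}$$
It follows that
$$|\mathbb E\widehat b_{i,k}|\lesssim\Lambda_{i,k}\omega_k.\tag{8}$$
For $k=0$ we have also used (6) and $L^2\lesssim\Lambda_{i,0}$. The latter holds by (2), because $\zeta\le L^{-C_0}$ and $C_0$ is large.

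Let $\psi$ be a nonrandom square-integrable function, and let $\bar\psi(x)$ be its average over $I_k(x)$. Up to an additive constant, $\int\psi\widehat m_{i,k}$ is the empirical mean of $\bar\psi(X)\Psi_{i,K}(v_k,w)/\widehat g(X)$. By Lemma 2, its variance is $O(\|\psi\|_2^2\Lambda_{i,k}^2\omega_k^{-1/r}/n)$. Consequently,
$$\operatorname{Var}\int\psi\,\widehat b_{i,k}\lesssim\|\psi\|_2^2\,\omega_k^D(\Lambda_{i,k}\omega_k)^2(\delta_n/\omega_k)^A.\tag{9}$$
Taking $\psi=h_k^{-d}\mathbb I_{I_k(x)}$, and using (8) and $\omega_k\le\delta_n$, we get
$$\mathbb E\,\widehat b_{i,k}(x)^2\lesssim(\Lambda_{i,k}\omega_k)^2(\delta_n/\omega_k)^A.\tag{10}$$

*One product.* Fix $\mathbf k$, and relabel the factors so that $\omega_{k_1}$ is the smallest scale. Write
$$\widehat b_q=\widehat b^{(q)}_{i_q,k_q},\qquad b_q=\mathbb E\widehat b_q,\qquad U_{\mathbf k}=\int\varphi\prod_q\widehat b_q,\qquad \Pi_{\mathbf k}=\prod_q\Lambda_{i_q,k_q}\omega_{k_q}.$$
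The factors are independent, so $|\mathbb EU_{\mathbf k}|\lesssim\Pi_{\mathbf k}$ by (8), and
$$U_{\mathbf k}-\mathbb EU_{\mathbf k}=\sum_{q=1}^j\int\varphi\left(\prod_{l<q}b_l\right)(\widehat b_q-b_q)\prod_{l>q}\widehat b_l.$$
Apply (9) conditionally on the other subsamples, and then (8) and (10). The $q$th summand has second moment at most a constant times
$$\Pi_{\mathbf k}^2\,\ell^D\omega_{k_q}^D\prod_{l\ge q}(\delta_n/\omega_{k_l})^A.$$
For $q=1$ this equals $\Pi_{\mathbf k}^2\mathcal V_{\mathbf k}$. For $q>1$ it is no larger, because $\omega_{k_q}^D\le\delta_n^D\le\omega_{k_1}^D(\delta_n/\omega_{k_1})^A$. Hence $\operatorname{Var}U_{\mathbf k}\lesssim\Pi_{\mathbf k}^2\mathcal V_{\mathbf k}$.

*Summation.* The sum of $\mathbb EU_{\mathbf k}$ over all $\mathbf k$ telescopes to $\int\varphi\prod_q\mathbb E\widehat m_{i_q,k_n}$. By (6) and (7), this is within $O(n^{-1}L^K(\delta_nL^2)^{j-1})$ of the target.

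Each retained term adds at most its standard deviation to the error, and each discarded term adds at most the absolute value of its mean. Put $y_q=\log(\omega_{k_q}/\eta_j)$. By (2), $\mathcal V_{\mathbf k}=\exp(D\min_qy_q-A\Sigma)$. These contributions thus total at most a constant times
$$\sum_{\mathbf k}\Pi_{\mathbf k}\min\left(1,\mathcal V_{\mathbf k}^{1/2}\right)=\eta_j^j\sum_{\mathbf k}e^{-\Phi(y)}\prod_q\Lambda_{i_q,k_q}.$$
If $j=J+1$, then all $i_q$ equal $1$ and the last product is at most $e^{\vartheta\|y\|_1}$. Otherwise it is at most $L^{K^2}$. The vector $y$ ranges over part of a translate of $(\beta\log2)\mathbb Z^j$, and the sum of $e^{-\vartheta\|y\|_1}$ over such a translate is bounded by a constant. ∎

We can now bound the error of $\widehat\theta$.

**Lemma 4.** *For $0\le t\le2\gamma_+\ell$, we have $\mathbb E(\widehat\theta(t)/\theta(t)-1)^2\lesssim R_n^2$.*

**Proof of Lemma 4.** Let $a_*=\min a$. By (M2), $a\le a_*+O(1/\ell)$ on some cube of side $\ell^{-1/\beta}$, so that
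$$e^{-a_*t}\lesssim\ell^D\theta(t).\tag{11}$$
Lemma 1 gives $W_t=ge^{-at}(1+o(1))$ uniformly. Hence
$$\int W_t\lesssim\theta(t),\qquad \int W_t^2\lesssim\ell^D\theta(t)^2.\tag{12}$$
Since $W_t(g/\widehat g)(1+z)^{\widehat at}=ge^{-at}$, Lemma 2 yields
$$\mathbb E\widehat\theta_0(t)=\theta(t)-\int W_t\,\Gamma_{t,x}(m_0,m_1)\,dx+O\left(\theta(t)\varepsilon\ell^J\right).$$
By Lemma 2, (12) and (2),
$$\operatorname{Var}\widehat\theta_0(t)\lesssim\theta(t)^2\ell^{2J}\varepsilon^{-1/r}\ell^D/n=\theta(t)^2\ell^{2J}\varepsilon^2.$$

All exponents in $\Gamma_{t,x}$ are $O(\ell)$, so this function is holomorphic and $O(1)$ on the complex bidisc of radius $1/\ell$. Cauchy's inequalities give $|\Gamma_t^{j_0,j_1}|\lesssim\ell^{j_0+j_1}$. By (6), the terms of degree above $K$ contribute $O(\theta(t)(\zeta L^2)^{K+1})$ to the integral.

For the other terms, (12) allows us to apply Lemma 3 to $W_t\Gamma_t^{j_0,j_1}/(C\theta(t)\ell^j)$. The relative root mean squared error of $\widehat\theta(t)$ is therefore at most a constant times
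$$\varepsilon\ell^J+\zeta^{\kappa_{J+1}}+L^{K^2}\zeta^{\kappa_{J+2}}+(\zeta L^2)^{K+1}+\ell L^K/n.$$
Recall that $\kappa_{J+2}>\kappa_{J+1}$ and $K>\nu$. For $C_0$ large, the third term is at most the second, and the fourth is at most $\zeta^{1+\nu}=\varepsilon\ell$. The last term is $O(\varepsilon\ell)$ because $\varepsilon\ge n^{-s}$. We conclude by (3). ∎

We turn to the distributions used for the lower bounds. Let $a_0$ be the midpoint of $[1/\gamma_+,1/\gamma_-]$, and let $\chi>0$ be a small constant. Given a small $\delta>0$, define $h$ and $t_0$ by
$$\chi h^\beta=\delta,\qquad e^{-ra_0t_0}=\frac{4\delta}{ra_0}.$$
For $0\le\xi\le\delta$ and $t\ge0$, put
$$E_\xi(t)=1+\sum_{i\ge1}\frac{\xi^i(t-it_0)_+^i}{i!}.$$
This function equals $1$ on $[0,t_0]$ and solves $E_\xi'(t)=\xi E_\xi(t-t_0)$ for $t>t_0$.

Let $H\le1$ be a positive multiple of $h$, and divide $\mathcal A=[0,H]^d$ into $M=(H/h)^d$ cubes $I$ of side $h$. For $Z=(Z_I)\in[0,1]^M$, set $\xi(x)=\chi Z_I\operatorname{dist}(x,\partial I)^\beta$ on $I$, and $\xi=0$ outside $\mathcal A$. Under $P_Z$, the covariate is uniform and
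$$\mathbb P(\log Y>t\mid X=x)=\exp\left(-\{a_0+\chi\operatorname{dist}(x,\mathcal A)^\beta\}t\right)E_{\xi(x)}(t),\qquad t\ge0.$$
We write $S_Z(t)=P_Z(\log Y>t)$.

**Lemma 5.** *There is $\chi>0$ such that, for all small $\delta$, every $P_Z$ belongs to $\mathcal P$ and $\log S_Z$ is Lipschitz continuous with constant $1/\gamma_-$. Moreover,*
$$H^de^{-a_0t}\le S_Z(t)\le e^{-(a_0-\delta)t}.\tag{13}$$
*If $tH^\beta\gtrsim1$, the contribution of $\mathcal A^c$ to $S_Z(t)$ is $O(H^de^{-a_0t})$.*

**Proof of Lemma 5.** The delay equation gives $0\le E_\xi'\le\xi E_\xi$. For small $\chi$ and $\delta$, the displayed functions are thus survival functions with hazard rates in $[a_0-\delta,1/\gamma_-]$. This gives the Lipschitz property and (13). The last claim follows from
$$\int_0^\infty(H+y)^{d-1}e^{-\chi ty^\beta}dy\lesssim H^d.$$

To check (M1), we use a classical consequence of Lagrange inversion [15, Part III, Problem 214]: if $0\le\xi t_0<1/e$ and $\alpha\ge0$ solves $\alpha e^{\alpha t_0}=\xi$, then
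$$\sum_{i\ge0}\frac{\xi^i(t-it_0)^i}{i!}=\frac{e^{\alpha t}}{1+\alpha t_0}.$$
It applies because $\delta t_0\to0$ as $\delta\to0$. Since $y^i/i!\le(ra_0)^{-i}e^{ra_0y}$ for $y\ge0$, we obtain
$$\left|E_\xi(t)-\frac{e^{\alpha t}}{1+\alpha t_0}\right|\le\sum_{i:\,it_0>t}\frac{\delta^i(it_0-t)^i}{i!}\le e^{-ra_0t}\sum_{i\ge1}4^{-i}.$$
So (M1) holds on $\mathcal A$ with $a=a_0-\alpha\le a_0$ and $c=(1+\alpha t_0)^{-1}\in[1/2,1]$. Outside $\mathcal A$, the tails are exactly Pareto with $c=1$.

To check (M2), let $y=\|x-x'\|$. We have $|\xi(x)-\xi(x')|\le\chi\min(y,h)^\beta$, and $\alpha$ is a 1-Lipschitz function of $\xi$. Hence
$$|a(x)-a(x')|\le2\chi y^\beta,\qquad |c(x)-c(x')|\le\chi t_0\min(y,h)^\beta.$$
For small $\delta$ we have $t_0\le2\log(1/h)/(ra_0)$, and $\min(y,h)^\beta\log(1/h)\le y^\beta\log(e/y)$ for all $y\in(0,1]$. Thus (M2) holds if $\chi$ is small. ∎

For $j\ge1$, we define two probability measures $\pi_0$ and $\pi_1$ on $[0,1]$. Each puts mass $1/2$ at $0$. In addition, for $0\le l\le j$, a mass $2^{-j}\binom jl$ at $l/j$ is given to $\pi_1$ if $j-l$ is even, and to $\pi_0$ otherwise.

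The difference $\int y^i(\pi_1-\pi_0)(dy)$ is $2^{-j}$ times a $j$th forward difference of $y^i$ at $0$. It is therefore zero for $i<j$, positive for $i=j$, and in $[0,1]$ for every $i$. Let $\bar P_0$ and $\bar P_1$ be the laws of the sample when the $Z_I$ are drawn independently from $\pi_0$ and $\pi_1$ respectively.

**Lemma 6.** *Let $j\le\max(1,\nu)$ and $\delta\le\delta_n$. The squared Hellinger distance between $\bar P_0$ and $\bar P_1$ is*
$$O\left(nH^d\delta^{j/s}+M(\delta/\delta_n)^{jA}\right).$$
*If $M=1$, the squared Hellinger distance between the laws of the sample under $Z=0$ and $Z=1$ is $O((\delta/\delta_n)^A)$.*

**Proof of Lemma 6.** Let $\mathsf E$ be the exponential law with rate $a_0$. For $x\in\mathcal A$, the conditional density of $\log Y$ with respect to $\mathsf E$ is $1+\sum_{i\ge1}\xi(x)^i\psi_i$, where
$$\psi_i=\phi_i-\phi_i'/a_0,\qquad \phi_i(t)=(t-it_0)_+^i/i!.$$
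Each $\psi_i$ has mean zero under $\mathsf E$. Direct integration and $\binom{2i}i\le4^i$ give
$$\delta^i\|\psi_i\|_{L^2(\mathsf E)}\le2\sigma^i,\qquad \sigma=\frac{2\delta}{a_0}e^{-a_0t_0/2}.$$
Put $\mu=nh^d$. Then $\sigma^2\asymp\delta^{1/s}$ and $\mu\sigma^2\asymp(\delta/\delta_n)^A\lesssim1$. When $M=1$, the $\chi^2$-divergence for one observation is at most $h^d(4\sigma)^2$, which proves the second claim.

For the first claim, condition on the covariates. Both mixtures are then products over the cubes, and they agree outside $\mathcal A$. In a cube with $m$ observations, the two mixture densities with respect to $\mathsf E^{\otimes m}$ are at least $1/2$, because of the atom at zero. Their squared Hellinger distance is thus at most their squared distance in $L^2(\mathsf E^{\otimes m})$.

Expand the product of the $m$ conditional densities according to the set of observations that contribute a factor other than $1$. Different sets give orthogonal terms. For a set of size $q\ge1$, a product $\psi_{i_1}\otimes\dots\otimes\psi_{i_q}$ cancels between the two mixtures unless $i_1+\dots+i_q\ge j$. The norm of the term attached to this set is therefore at most
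$$\sum_{k\ge\max(j,q)}\binom{k-1}{q-1}2^q\sigma^k\le(4\sigma)^{\max(j,q)}.$$
The squared Hellinger distance is subadditive over products, and $\mathbb E\binom mq\le\mu^q/q!$. Averaging over the covariates, we obtain the bound
$$M\sum_{q\ge1}\frac{\mu^q}{q!}(4\sigma)^{2\max(j,q)}\lesssim M\mu\sigma^{2j}+M(\mu\sigma^2)^j.$$
Since $M\mu=nH^d$, the proof is complete. ∎

### A.2 Proofs of the main results

**Proof of Theorem 1.** *Upper bound.* The event of Lemma 1 fails with probability at most $1/n\le R_n$, so we may assume that it occurs. Let $t^\circ$ solve $\theta(t^\circ)=p$. We have $-(\log\theta)'\in[1/\gamma_+,1/\gamma_-]$, and therefore
$$\gamma_-(\ell-\log B)\le t^\circ\le\gamma_+(\ell+\log B).$$
Since $\int W_t=\theta(t)(1+o(1))$ uniformly on $[0,2\gamma_+\ell]$, we get $\widetilde t-t^\circ=o(1)$. The interval of integration in (4) thus contains $t^\circ$ and lies in $[0,2\gamma_+\ell]$.

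For $t$ in this interval, the indicators $\mathbb I\{\widehat\theta(t)>p\}$ and $\mathbb I\{t<t^\circ\}$ can differ only if $|\widehat\theta(t)/\theta(t)-1|\gtrsim|t-t^\circ|$. Lemma 4 and Markov's inequality yield
$$\mathbb E|\log\widehat Q-t^\circ|\lesssim\int_{\mathbb R}\min(1,R_n^2/y^2)\,dy\lesssim R_n.$$

It remains to compare $t^\circ$ with $\log Q(p)$. For $|t-t^\circ|\le1$, conditions (M1) and (11) give
$$\left|\frac{\mathbb P(\log Y>t)}{\theta(t)}-1\right|\le Be^{-ra_*t}\lesssim(\ell^De^{-\ell})^r\lesssim n^{-s},$$
because $r\tau>s$. Hence $|\log Q(p)-t^\circ|\lesssim n^{-s}\le R_n$.

*Lower bound.* Let $j\le\max(1,\nu)$ attain the maximum in (1). For a small constant $c_1\in(0,1)$, take
$$\delta=c_1\min(\varepsilon^{1/j},\eta_j),\qquad\text{so that}\qquad(\ell\delta)^j=c_1^jR_n.$$
Then $\delta\le\delta_n$ and $\ell\delta\le\zeta=o(1)$. Let $H$ be the largest multiple of $h$ not exceeding $\ell^{-1/\beta}$. We have $H^d\asymp\ell^{-D}$ and $M\asymp(\ell\delta)^{-D}$. By (2), the bound of Lemma 6 is
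$$O\left((\delta^j/\varepsilon)^{1/s}+(\delta/\eta_j)^{jA-D}\right)=O(c_1).$$
Fix $c_1$ so that the total variation distance between $\bar P_0$ and $\bar P_1$ is at most $1/2$.

Let $\bar S_0$ and $\bar S_1$ be the two prior means of $S_Z$, and let $t$ solve $\bar S_0(t)+\bar S_1(t)=2p$. By (13), $a_0t=\ell(1+o(1))$. In particular $\delta t=o(1)$, and Lemma 5 gives $p\asymp H^de^{-a_0t}$.

Since $R_n\ge n^{-s}$, we have $\delta^j\gtrsim n^{-s}\ell^{-j}$. Therefore
$$a_0jt_0\le\frac{\log n}{2r+1}+O(\log\ell).$$
As $\tau>1/(2r+1)$, it follows that $t-jt_0\gtrsim\ell$. All moment differences of the priors are nonnegative, so keeping only the term of order $j$ in $E_\xi$ gives
$$\bar S_1(t)-\bar S_0(t)\gtrsim H^de^{-a_0t}\delta^j(t-jt_0)^j\gtrsim pR_n.$$

Under either prior, $S_Z(t)$ is a constant plus a sum of $M$ independent variables, each of size $O(p\ell\delta/M)$. Its standard deviation is thus $O(p(\ell\delta)^{1+D/2})$. This is $o(pR_n)$, because $j\le\max(1,\nu)<1+D/2$.

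By Chebyshev's inequality and the Lipschitz property of $\log S_Z$, there is a constant $c_2>0$ such that, with prior probability $1-o(1)$,
$$\log Q(p)\le t\quad\text{under }\pi_0,\qquad \log Q(p)\ge t+2c_2R_n\quad\text{under }\pi_1.$$
Given any estimator, consider the test that compares $\log\widehat Q$ with $t+c_2R_n$. Its error probabilities under $\bar P_0$ and $\bar P_1$ add up to at least $1/2$. Under one of the priors, the estimation error is therefore at least $c_2R_n$ with probability at least $1/4-o(1)$. All the $o(1)$ terms are uniform over (5), and so $\mathcal R_n(p)\gtrsim R_n$. ∎

**Proof of Corollary 1.** We have $\zeta^{1+\nu}\ell^{j-1}=n^{-s}\ell^{\nu+j}$. For $j=1$, this equals $\zeta^{\kappa_1}$. For $1<j<\nu$, it is eventually the smaller of the two quantities in (1), because $\kappa_j<1+\nu$ and $\ell\asymp\log n$. For every other $j$, $\zeta^{\kappa_j}\le\zeta^{1+\nu}$. The maximum is thus attained at $j=\max(1,\lceil\nu\rceil-1)$. ∎

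**Proof of Corollary 2.** The formula for $\varrho$ is a rewriting of (1). The variable $y=\lambda/(1/A-\lambda)$ increases from $0$ to $\infty$, and
$$\frac{\varrho(\lambda)}{1/A-\lambda}=\min_{j\ge1}\max\{1+\nu-(j-1)y,\ \kappa_j\}.$$
If $\nu\le2$, this equals $1+\nu$.

If $\nu>2$, only the orders $2\le j<\nu$ matter. Put $\sigma_j=(1+\nu-\kappa_j)_+$, which is positive and strictly decreasing over these orders. The minimum equals $1+\nu-(j-1)y$ on $[\sigma_{j+1}/(j-1),\sigma_j/(j-1)]$. It equals $\kappa_j$ on $[\sigma_j/(j-1),\sigma_j/(j-2)]$, where the right endpoint is infinite for $j=2$. These intervals are nondegenerate and cover $(0,\infty)$. ∎

**Proof of Theorem 2.** i) Apply Lemmas 5 and 6 with $\delta=c_1\delta_n$, $H=h$ and $Z\in\{0,1\}$. For small $c_1$, the two laws of the sample are at total variation distance at most $1/2$.

Let $t$ solve $S_0(t)=p$. Then $t\ge\gamma_-\ell$, so $\delta t\gtrsim1$ and $t\ge2t_0$. Lemma 5 gives $p\lesssim h^de^{-a_0t}$, while
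$$S_1(t)-S_0(t)\gtrsim h^de^{-a_0t}\delta(t-t_0)\gtrsim p.$$
Since $\log S_1$ is Lipschitz continuous, the two values of $\log Q(p)$ differ by at least a positive constant. The testing argument above concludes the proof.

ii) Let $k=\lceil3\log n\rceil$ and $\eta=c_3k^{-4}$, where $c_3>0$ is small. Let $(\mathsf L_i)$ be the orthonormal Legendre polynomials on $[0,1]$, and put
$$f_1=\sum_{i=0}^k\lambda_i\mathsf L_i,\qquad \lambda_i=\int_0^1\mathsf L_i(y-\eta)\,dy.$$
Then $\int_0^1P(y+\eta)f_1(y)dy=\int_0^1P(y)dy$ for every polynomial $P$ of degree at most $k$.

We have $|\mathsf L_i|\le\sqrt{2k+1}$ on $[0,1]$. The polynomial inequalities of Chebyshev and Markov give $|\mathsf L_i|\lesssim\sqrt k$ on $[-k^{-2},1]$, and $|\mathsf L_i'|\lesssim k^{5/2}$ on $[0,1]$. Hence $\lambda_0=1$ and $|\lambda_i|\lesssim\eta\sqrt k$ for $i\ge1$. It follows that $\|f_1-1\|_\infty\to0$ and $\|f_1'\|_\infty\lesssim c_3$.

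Consider two models with exact Pareto tails and $c=1$:

- in the first, $f=1$ and $a(x)=a_0+\chi x_1$;
- in the second, $f(x)=f_1(x_1)$ and $a(x)=a_0+\chi(x_1+\eta)$.

For small $c_3$ and small $\chi\le a_0/8$, both belong to $\mathcal P$, and $a(X)$ has the same first $k$ moments in both.

The map $a\mapsto(t\mapsto ae^{-at})$, with values in $L^1(0,\infty)$, is holomorphic and bounded on $|a-a_0|\le a_0/2$. On $|a-a_0|\le a_0/4$, its Taylor polynomial of degree $k$ has error $O(2^{-k})$. The two laws of $(Y_1,\dots,Y_n)$ are thus at total variation distance $O(n2^{-k})\to0$.

The ratio of the second survival function of $\log Y$ to the first is at most $\|f_1\|_\infty e^{-\chi\eta t}$. At the log-quantile $t$ of the first model, we have $t\ge\gamma_-\ell\gtrsim1/\eta$, so this ratio is eventually at most a constant smaller than $1$. Both hazard rates are at most $1/\gamma_-$. The two values of $\log Q(p)$ therefore differ by at least a positive constant, and the same testing argument applies. ∎
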